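\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\dx}[1]{\,\mathrm{d}#1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf A Short Proof of the Spiking Period Theorem\\ for First-Order High-Pass Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order High-Pass (HP) neuron closes a positive feedback loop around a sigmoid and a high-pass filter.
Fernandez Lorden, Adriaens, Franci, and Bainier recently described its response to a constant input, in the singular limit, for every continuous, linear-dominated sigmoid with a single high-gain zone.
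The neuron rests when the input is strictly outside this zone, and it spikes periodically when the input is strictly inside.
They gave two formulas for the period.
This paper derives the theorem and both formulas, under the same assumptions, from one algebraic identity.
The identity shows that an explicit function of the sigmoid input grows at a constant rate between jumps.
Existence, uniqueness, stability, and the period are then read off this clock.
The proof uses one-variable calculus only, with no Lyapunov function, invariance principle, or double integral.
A separate proposition, which the proof does not use, relates the singular model to its causal regularization.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Since Hodgkin's experiments~\cite{hodgkin}, repetitive firing has been summarized by the frequency-current (FI) curve, which maps a constant input to a firing rate.
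In a relaxation oscillator, this rate is set by the time spent on the slow branches of a nullcline.
The reduction of such oscillators to slow slides and instantaneous jumps is classical~\cite{mishchenko}, and it underlies the singular phase analysis of Sacr\'e and Franci~\cite{sacre}.

The \emph{High-Pass (HP) neuron} is an oscillator of this kind, built from a static sigmoid and a linear filter~\cite{bainier}.
Its FI curve was obtained for a large class of possibly non-smooth sigmoids in~\cite{source}, and has been used to fit conductance-based models~\cite{adriaens}.
The central result is \cite[Theorem~4]{source}, which separates rest from spiking and gives the period.
Its companion \cite[Proposition~5]{source} removes all inverse functions from the period formula.
The proof in~\cite{source}, the only one we know in this generality, has several stages.
A Lyapunov function and two applications of LaSalle's principle treat the equilibrium of a regularized system.
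A phase-plane discussion and a separation of variables give the first formula.
A Heaviside representation and Tonelli's theorem then give the second.

We reverse this order and start from the second formula.
Written between two arbitrary points of a branch, it is the increment of an explicit function $\theta$.
Small increments show that $\theta$ measures time.
Their sign shows that the sigmoid input always slides toward the neuron input, which settles rest, spiking, and stability together.
Large increments are the period.
The conversion between the formulas and the study of the regularized system are then no longer needed.

The theorem and the formulas belong to~\cite{source}; our contribution is the shorter route.
Using time as a coordinate is the usual idea behind phase maps~\cite{sacre}.
The function $\theta$ is an instance of Laisant's antiderivative of an inverse function~\cite{laisant}, which Key showed to be valid without differentiability~\cite{key} (see also~\cite{bensimhoun}).
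Checking such a formula through a difference quotient is a known device, familiar from the Legendre transform.
We carry out this check in full and assume none of these results.

Section~\ref{sec:preliminaries} recalls the class of sigmoids, and Section~\ref{sec:motif} the model.
Section~\ref{sec:ifcurve} introduces the clock and states the theorem.
Section~\ref{sec:regularized} is a complement on the regularized model, and Section~\ref{sec:conclusion} concludes.
All proofs are in the Appendix.

\section{Preliminaries}\label{sec:preliminaries}

We keep the assumptions and notation of~\cite{source}.

\begin{definition}[Sigmoid]\label{def:sigmoid}
A function $\sigma:\R\to\R$ belongs to the class $\mathcal S$ when its S-curve $\psi(v)\coloneqq\sigma(v)-v$ is:
\begin{enumerate}
\item continuous;
\item strictly increasing on some interval $(a,b)$, called the high-gain zone, and strictly decreasing on $(-\infty,a)$ and on $(b,\infty)$, where $a<b$ are real numbers;
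\item such that $\psi(v)\to\mp\infty$ as $v\to\pm\infty$.
\end{enumerate}
\end{definition}

We call $B^-\coloneqq(-\infty,a]$ and $B^+\coloneqq[b,\infty)$ the \emph{outer branches}, and $a$ and $b$ the \emph{folds}.
By the intermediate value theorem, $\psi$ maps $B^-$ onto $[\psi(a),\infty)$ and $B^+$ onto $(-\infty,\psi(b)]$.
These two maps are strictly decreasing, so they have continuous decreasing inverses $V^-$ and $V^+$.
Since $\psi(a)<\psi(b)$, we can set
\begin{equation*}
v^-\coloneqq V^-(\psi(b))<a,\qquad v^+\coloneqq V^+(\psi(a))>b.
\end{equation*}

\section{The high-pass motif}\label{sec:motif}

For a timescale $\tau>0$ and a constant input $u$, the HP neuron obeys $\tau\dot x=-x+\sigma(v)$ and $v=u+\sigma(v)-x$.
With $z\coloneqq x-u$, this becomes
\begin{equation}\label{eq:hp}
\tau\dot z=v-u,\qquad z=\psi(v).
\end{equation}
The only equilibrium is $(v,z)=(u,\psi(u))$, that is, $(v,x)=(u,\sigma(u))$.
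The constraint in \eqref{eq:hp} may have several solutions $v$, so the model is understood as the limit $\varepsilon\to0$ of
\begin{equation}\label{eq:reg}
\tau\dot z=v-u,\qquad \varepsilon\dot v=\psi(v)-z.
\end{equation}
The next definition spells out the resulting rule, which is the one used in~\cite{source}.

\begin{definition}[Slides and trajectories]\label{def:trajectory}
A \emph{slide} is a motion $v(t)$ within one outer branch such that $z=\psi(v)$ is continuously differentiable and $\tau\dot z=v-u$.
A \emph{trajectory} of \eqref{eq:hp} is a succession of maximal slides, separated by the jumps $a\mapsto v^+$ and $b\mapsto v^-$, which preserve $z$.
\end{definition}

An initial state off the outer branches first jumps onto one of them at constant $z$, in the direction given by the sign of $\psi(v)-z$.
The middle branch repels the fast dynamics, and either direction is allowed from it.
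In particular, for $u\in(a,b)$, the equilibrium is not counted as a trajectory.
A set in the $(v,z)$ plane is \emph{stable} if trajectories that start sufficiently near it remain arbitrarily near it.
A cycle is drawn together with its jump segments.

\section{The clock and the FI curve}\label{sec:ifcurve}

On any subinterval $J$ of an outer branch with $u\notin J$, we define the \emph{clock}, up to an additive constant, by
\begin{equation}\label{eq:clock}
\theta(v)\coloneqq\frac{\psi(v)}{v-u}+\int^{v}\frac{\psi(w)}{(w-u)^2}\dx{w}.
\end{equation}
It involves neither a derivative nor an inverse of $\psi$.
Because $\int_p^r(w-u)^{-2}\dx{w}=\frac1{p-u}-\frac1{r-u}$, all $p,r\in J$ satisfy
\begin{equation}\label{eq:identity}
\theta(r)-\theta(p)=\frac{\psi(r)-\psi(p)}{p-u}+\int_p^r\frac{\psi(w)-\psi(r)}{(w-u)^2}\dx{w}.
\end{equation}
The whole argument rests on this identity.
When $r$ is close to $p$, its last term is negligible, so that $\mathrm d\theta=\mathrm dz/(v-u)=\mathrm dt/\tau$.
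This solves the dynamics on each branch.

\begin{lemma}[Sliding toward the input]\label{lemma:slide}
Let $\sigma\in\mathcal S$ and $u\in\R$, and let $B$ be an outer branch, with inverse function $V$.
Each $p\in B$ starts exactly one maximal slide, which moves monotonically toward $u$.
\begin{enumerate}
\item If $u\in B$, the slide lasts forever and converges to $u$.
\item If $u\notin B$, it ends at the fold $q$ of $B$, after the time
\begin{equation}\label{eq:time}
\tau\big(\theta(q)-\theta(p)\big)=\tau\int_{\psi(p)}^{\psi(q)}\frac{\mathrm dz}{V(z)-u}.
\end{equation}
\end{enumerate}
\end{lemma}

The neuron therefore rests if one outer branch contains $u$, and alternates between the branches if neither does.
The following statement contains both Theorem~4 and Proposition~5 of~\cite{source}.

\begin{theorem}[Spiking period]\label{theorem:period}
Let $\sigma\in\mathcal S$, and let $u$ be a constant input to \eqref{eq:hp}.
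\begin{enumerate}
\item If $u<a$ or $u>b$, the unique resting point $(v,x)=(u,\sigma(u))$ is stable and attracts every trajectory. In particular, no limit cycle exists.
\item If $a<u<b$, exactly one limit cycle exists. It is stable, every trajectory joins it in finite time, and its period is
\begin{align}
T(u)={}&\tau\!\int_{\psi(b)}^{\psi(a)}\!\!\frac{\mathrm dz}{V^-(z)-u}
+\tau\!\int_{\psi(a)}^{\psi(b)}\!\!\frac{\mathrm dz}{V^+(z)-u}\label{eq:period}\\
={}&\tau\big(\psi(b)-\psi(a)\big)\Big(\frac1{u-v^-}+\frac1{v^+-u}\Big)\nonumber\\
&+\tau\int_{v^-}^{a}\frac{\psi(w)-\psi(a)}{(w-u)^2}\dx{w}\nonumber\\
&+\tau\int_{b}^{v^+}\frac{\psi(b)-\psi(w)}{(w-u)^2}\dx{w}.\label{eq:tractable}
\end{align}
\end{enumerate}
\end{theorem}

The FI curve is $1/T(u)$.
The further results of~\cite{source} on its shape and on Type~I and Type~II onsets are deduced from \eqref{eq:tractable}, so they carry over unchanged.

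\begin{example}[Linear outer branches]
Suppose that $\sigma$ has constant slopes $k_l<1$ on $B^-$ and $k_r<1$ on $B^+$.
On a branch of slope $k$, the clock is $-(1-k)\ln|v-u|$, up to a constant.
For $u\in(a,b)$, we recover \cite[Example~7]{source} in the form
\begin{equation*}
\frac{T(u)}{\tau}=(1-k_l)\ln\frac{u-v^-}{u-a}+(1-k_r)\ln\frac{v^+-u}{b-u}.
\end{equation*}
\end{example}

\section{The regularized model}\label{sec:regularized}

Theorem~\ref{theorem:period} concerns \eqref{eq:hp}, and its proof uses nothing from this section.
One may still ask whether Definition~\ref{def:trajectory} is faithful to \eqref{eq:reg}.
On this question, \cite{source} determines the local stability of the equilibrium for $\varepsilon>0$, and refers to Krupa and Szmolyan~\cite{krupa} for smooth S-curves with non-degenerate folds.
The next result recovers the stability statement and justifies the jump rule on all of $\mathcal S$.
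Since $\psi$ is only continuous, solutions of \eqref{eq:reg} exist by Peano's theorem, and we do not assume that they are unique.

\begin{proposition}[Consistency]\label{prop:reg}
Let $\sigma\in\mathcal S$ and $u\notin\{a,b\}$.
\begin{enumerate}
\item For each $\varepsilon>0$, the equilibrium of \eqref{eq:reg} is locally asymptotically stable if $u\notin[a,b]$, and unstable if $u\in(a,b)$.
\item Fix an initial state with either $v_0\le a$ and $z_0>\psi(a)$, or $v_0\ge b$ and $z_0<\psi(b)$.
Let $(v,z)$ be the trajectory of \eqref{eq:hp}, and $(v_\varepsilon,z_\varepsilon)$ any solution of \eqref{eq:reg}, from this state.
As $\varepsilon\to0$, $z_\varepsilon\to z$ uniformly on bounded time intervals, and $v_\varepsilon(t)\to v(t)$ at every $t>0$ that is not a jump time.
\end{enumerate}
\end{proposition}

The first point uses the energy function of~\cite{source}.
The second combines compactness, as used for other fast-slow limits in~\cite{kuehn}, with barrier arguments akin to those of \cite[Theorem~1]{bainier}.
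It is a statement about trajectories.
We make no claim about the periodic orbits of \eqref{eq:reg} at a fixed $\varepsilon>0$.

\section{Conclusions and perspectives}\label{sec:conclusion}

Between two jumps, the first-order HP neuron is a uniform motion in the coordinate $\theta$.
This observation gives the spiking period theorem of~\cite{source}, with both of its formulas, for every sigmoid in $\mathcal S$.

The clock may also help to estimate the period at positive $\varepsilon$.
Replace $\psi(v)$ by $z$ in the first term of \eqref{eq:clock}.
Along \eqref{eq:reg}, and for $v\ne u$, the resulting function has derivative exactly $1/\tau+\varepsilon\dot v^2/(v-u)^2$.
Turning this into a convergence rate is left open.
Another question is whether a similar coordinate exists for higher-order filters.

\appendix

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Lemma~\ref{lemma:slide}]
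Work on an interval $J\subseteq B$ with $u\notin J$.
Since $\psi$ is monotone, the numerator under the integral in \eqref{eq:identity} is at most $|\psi(r)-\psi(p)|$ in absolute value.
Hence, for $r\ne p$,
\begin{equation*}
\left|\frac{\theta(r)-\theta(p)}{\psi(r)-\psi(p)}-\frac1{p-u}\right|\le\left|\frac1{r-u}-\frac1{p-u}\right|.
\end{equation*}
Letting $r\to p$ and using the continuity of $V$, we get
\begin{equation}\label{eq:derivative}
(\theta\circ V)'(z)=\frac1{V(z)-u}.
\end{equation}
This derivative is continuous and non-zero.
So, as long as $v\ne u$, the equation $\tau\dot z=v-u$ with $v(0)=p$ is equivalent to
\begin{equation*}
\theta(v(t))=\theta(p)+t/\tau.
\end{equation*}
As $V$ is decreasing, \eqref{eq:derivative} also shows that $\theta$ increases strictly when $v$ moves toward $u$.
The last equation therefore has a unique solution, which moves monotonically toward $u$ and reaches each point $r\in B\setminus\{u\}$ on its way at time $\tau(\theta(r)-\theta(p))$.

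1) If $u\in B$, letting $r\to u$ shows that $v$ converges to $u$, in finite or infinite time.
Remaining at $u$ is a solution, and it is the only one from $u$, since $|v-u|$ decreases whenever it is non-zero.

2) If $u\notin B$, the fold $q$ is the point of $B$ nearest to $u$.
It maximizes $\theta$ on $B$, so the slide ends there.
Integrating \eqref{eq:derivative} gives \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:period}]
1) Let $u<a$, the other case being symmetric.
By Lemma~\ref{lemma:slide}, a slide on $B^+$ ends with a jump to $B^-$, and a slide on $B^-$ converges monotonically to $u$.
A state near the resting point lands at $V^-(z)$, which is near $u$, so monotonicity also gives stability.

2) Neither branch contains $u$.
By Lemma~\ref{lemma:slide}, every trajectory reaches a fold in finite time and then repeats
\begin{equation*}
v^-\xrightarrow{\ \text{slide}\ }a\ \mapsto\ v^+\xrightarrow{\ \text{slide}\ }b\ \mapsto\ v^-.
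\end{equation*}
This is therefore the only cycle.
Off the cycle, $v$ slides monotonically toward it, and jumps preserve $z$.
So the distance from $z$ to $[\psi(a),\psi(b)]$ never increases, which gives stability because $V^\pm$ are continuous.
Finally,
\begin{equation*}
T(u)=\tau\big(\theta(a)-\theta(v^-)\big)+\tau\big(\theta(b)-\theta(v^+)\big).
\end{equation*}
Since $\psi(v^-)=\psi(b)$ and $\psi(v^+)=\psi(a)$, this is \eqref{eq:period} by \eqref{eq:time}, and it is \eqref{eq:tractable} by \eqref{eq:identity}.
\end{proof}

\subsection{Proof of the complement}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Along \eqref{eq:reg}, the energy $E\coloneqq\frac12\big(\varepsilon(v-u)^2+\tau(z-\psi(u))^2\big)$ satisfies
\begin{equation*}
\dot E=(v-u)\big(\psi(v)-\psi(u)\big).
\end{equation*}
This is negative for large $|v|$, hence bounded above independently of $\varepsilon$.
In particular, solutions exist for all $t\ge0$.

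1) Barbalat's lemma \cite[Lemma~8.2]{khalil} states that $\dot g(t)\to0$ as $t\to\infty$ whenever $g$ has a finite limit and $\dot g$ is uniformly continuous.
Choose a small set $N=\{E\le c\}$, $c>0$, near which $\psi$ is strictly monotone.
If a solution stays in $N$, the lemma applied to $E$ gives $v\to u$.
Applied next to $v$, it gives $z\to\psi(u)$.
For $u\notin[a,b]$, $E$ is non-increasing near $N$, which proves asymptotic stability.
For $u\in(a,b)$, $E$ is non-decreasing in $N$, so every solution starting with $0<E\le c$ must leave $N$.

2) On a bounded time interval, the bound on $\dot E$ bounds $z_\varepsilon$ uniformly in $\varepsilon\le1$.
It follows that $|v_\varepsilon|\le R$ there for some $R$, since $\dot v_\varepsilon$ points inward for large $|v_\varepsilon|$.
The $z_\varepsilon$ are thus uniformly Lipschitz on that interval.
By the Arzel\`a--Ascoli theorem, it suffices to prove the claim along a sequence for which $z_\varepsilon$ converges locally uniformly to some $\zeta$.
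We use the following direct consequence of \eqref{eq:reg}.

(F) \emph{If $\psi(w)-\zeta(t)$ does not vanish on a compact rectangle of pairs $(w,t)$, there is $\kappa>0$ such that, for small $\varepsilon$, $v_\varepsilon$ moves within this rectangle in the direction of the sign of $\psi-\zeta$, at speed at least $\kappa/\varepsilon$.}

\emph{Slide.}
Suppose that $\zeta(s)>\psi(a)$ and that $v_\varepsilon(s)\le a$ for small $\varepsilon$.
Let $s'\le\infty$ be the first later time at which $\zeta=\psi(a)$, and fix $t\in(s,s')$.
By (F) on $\{a\}\times[s,t]$, we have $v_\varepsilon\le a$ on $[s,t]$ for small $\varepsilon$.
Put $w=V^-(\zeta(t))$ and take a small $\eta>0$.
During a short time interval ending at $t$, $\psi-\zeta$ is positive on $[-R,w-\eta]$ and negative on $[w+\eta,a]$.
Hence (F) gives $|v_\varepsilon(t)-w|\le\eta$ for small $\varepsilon$, so $v_\varepsilon(t)\to V^-(\zeta(t))$.
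Bounded convergence in the integral form of $\tau\dot z_\varepsilon=v_\varepsilon-u$ shows that $V^-(\zeta)$ is a slide from time $s$ to time $s'$.

\emph{Jump.}
If $s'<\infty$, then $u>a$ by Lemma~\ref{lemma:slide}, since $u\neq a$.
Fix $m$ with $a<m<\min(u,b)$, and take $\delta>0$ so small that $\zeta<\psi(m)$ on $[s',s'+2\delta]$.
Suppose that $v_\varepsilon\le m$ on $[s',s'+\delta]$ along a subsequence.
Then $\zeta$ decreases there at rate at least $(u-m)/\tau$.
So $\zeta<\psi(a)\le\psi$ on $[-R,m]\times[s'+\delta/2,s'+\delta]$, and (F) pushes $v_\varepsilon$ beyond $m$, a contradiction.
Thus, for small $\varepsilon$, $v_\varepsilon$ exceeds $m$ at some time in $[s',s'+\delta]$.
Now (F) on $[m,b]\times[s',s'+2\delta]$ gives $v_\varepsilon(s'+2\delta)\ge b$, while $\zeta(s'+2\delta)<\psi(b)$.
The mirror image of the slide step applies from time $s'+2\delta$.
Since $\delta$ is arbitrarily small and $\zeta$ is continuous, $V^+(\zeta)$ is the slide that leaves $v^+$ at time $s'$.

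The initial state satisfies the hypothesis of the slide step or of its mirror image.
Each slide from $v^\pm$ to a fold lasts a fixed positive time, so finitely many steps cover any bounded time interval.
By the uniqueness in Lemma~\ref{lemma:slide}, $\zeta=z$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{hodgkin}
A.~L. Hodgkin, ``The local electric changes associated with repetitive action in a non-medullated axon,'' \emph{J. Physiol.}, vol.~107, no.~2, pp.~165--181, 1948.

\bibitem{mishchenko}
E.~F. Mishchenko and N.~Kh. Rozov, \emph{Differential Equations with Small Parameters and Relaxation Oscillations}. Plenum Press, 1980.

\bibitem{sacre}
P.~Sacr\'e and A.~Franci, ``Singularly perturbed phase response curves for relaxation oscillators,'' in \emph{Proc. 55th IEEE Conf. Decision and Control}, 2016, pp.~4680--4685.

\bibitem{bainier}
G.~Bainier, A.~Fyon, C.~Fernandez Lorden, and A.~Franci, ``Excitability of high-frequency positive feedback,'' arXiv:2611.06822, 2026.

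\bibitem{source}
C.~Fernandez Lorden, J.~Adriaens, A.~Franci, and G.~Bainier, ``Characterization of the frequency-current curve of first-order high-pass neurons,'' arXiv:2611.09508, 2026.

\bibitem{adriaens}
J.~Adriaens, G.~Drion, P.~Sacr\'e, A.~Franci, and G.~Bainier, ``Excitable behaviours of a first-order high-pass neuron model,'' arXiv:2611.13985, 2026.

\bibitem{laisant}
C.-A. Laisant, ``Int\'egration des fonctions inverses,'' \emph{Nouv. Ann. Math.}, ser.~4, vol.~5, pp.~253--257, 1905.

\bibitem{key}
E.~Key, ``Disks, shells, and integrals of inverse functions,'' \emph{College Math. J.}, vol.~25, no.~2, pp.~136--138, 1994.

\bibitem{bensimhoun}
M.~Bensimhoun, ``On the antiderivative of inverse functions,'' arXiv:1312.3839, 2013.

\bibitem{krupa}
M.~Krupa and P.~Szmolyan, ``Relaxation oscillation and canard explosion,'' \emph{J. Differential Equations}, vol.~174, no.~2, pp.~312--368, 2001.

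\bibitem{kuehn}
C.~Kuehn and C.~M\"unch, ``Generalized play hysteresis operators in limits of fast-slow systems,'' arXiv:1701.00229, 2017.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
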